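# THE WORST-CASE NUMBER OF LINEARIZATION POINTS IN OUTER-APPROXIMATION FOR A CLASS OF MIXED-INTEGER NONLINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

Convex mixed-integer programs are considered that have $n$ continuous variables, are linear in the integer variables, and satisfy Slater's condition on every consistent subsystem of a subproblem. When there are $m$ constraints, each switched on or off by a binary variable, the worst-case number of linearization points needed by an outer-approximation master program is shown to be exactly $\sum_{k\le n}\binom mk$. A new treatment of infeasible subproblems attains this bound, and an example shows that no choice of points can improve it. An exact formula is also given for general right-hand sides. For fixed $n\ge2$, the algorithm of Duran and Grossmann needs $\Theta(m^{n+1})$ iterations in the worst case if it linearizes infeasible subproblems at points of least violation. Finally, generalized Benders decomposition with the best possible multipliers is shown to need exactly $\sum_{k\le n+1}\binom mk$ cuts in the worst case on on/off problems.

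*Key words:* Mixed-integer nonlinear programming, outer-approximation, generalized Benders decomposition, Helly's theorem, lower bounds.

## 1. Introduction

The subject of this paper is the class of programs introduced by Duran and Grossmann [10],

$$\min\{c^{\mathrm T}y+f(x):\ g(x)+By\le0,\ x\in X,\ y\in U\}.\tag{P}$$

Here $X\subset R^n$ is a nonempty polytope and $U$ is a nonempty finite set of integer vectors. The functions $f,g_1,\dots,g_p$ are convex and continuously differentiable on a neighborhood of $X$. Program $P$ will be called an *on/off problem* if $U\subseteq\{0,1\}^m$ and its rows have the form

$$\varphi_j(x)\le H(1-y_j),\qquad j=1,\dots,m,\tag{1}$$

where $\varphi_j\le H$ on $X$. The largest test problem in [10] is of this kind. It positions a product with $n=5$ attributes among $m=25$ consumers, each of whom accepts the products in an ellipsoid. Chance-constrained programs with finitely many scenarios have the same structure.

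The outer-approximation algorithm of [10] alternates between a subproblem with $y$ fixed and a mixed-integer linear master program. Each subproblem contributes one point, at which $f$ and all of $g$ are linearized. The full master program in [10] has one point for each feasible assignment, and the iteration bound is that of total enumeration. The purpose of this paper is to determine how far these two counts can be reduced.

Fletcher and Leyffer [11] showed that the master program must in general also contain linearizations from infeasible subproblems, and that points of least violation serve this purpose (see also [5], and [15] for the role of constraint qualifications). They also gave an example in which every assignment is visited. Hijazi, Bonami and Ouorou [13] gave an example with $m$ binary variables that needs $2^m$ linearizations wherever they are placed. The general bounds on optimality certificates [3] and on information complexity [4] are likewise exponential in the number of integer variables. All of these lower bounds use functions that are nonlinear in the integer variables.

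When $n$ is small, a better count follows from Helly's theorem. The solution of a feasible convex program is determined by $n$ of its constraints, and infeasibility is caused by at most $n+1$ of them [2, 6]. Small infeasible subsystems underlie combinatorial Benders cuts [8], and product positioning is known to be polynomially solvable in fixed dimension [9]. With the notation

$$\Phi_d(m)=\sum_{k=0}^{d}\binom mk,$$

these facts lead routinely to a bound of $\Phi_{n+1}(m)$ points or cuts for on/off problems. That bound does not distinguish between outer-approximation and the generalized Benders decomposition of Geoffrion [12].

The main idea of this paper is that in outer-approximation the infeasible subsystems of size $n+1$ need no points of their own. Suppose that $n+1$ constraints are inconsistent while any $n$ of them are consistent. If the $n+1$ programs obtained by dropping one constraint are solved, then the linearizations at the *worst* of their solutions already prove the inconsistency. This removes the leading term of $\Phi_{n+1}(m)$, and an example shows that not one further point can be saved. Table 1 lists the results for on/off problems.

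**Table 1.** Worst cases for on/off problems under the Slater condition (S) of Section 2.

| Method | Quantity counted | Worst case |
|---|---|---|
| Outer-approximation, best points | linearization points | exactly $\Phi_n(m)$ |
| Algorithm of [10] with least-violation points, fixed $n\ge2$ | iterations | $\Theta(m^{n+1})$ |
| Generalized Benders decomposition, best multipliers | cuts | exactly $\Phi_{n+1}(m)$ |

For $n\ge m$ the first entry equals $2^m$, and for $n<m$ it is smaller. The counts do not measure the work inside the nonlinear or mixed-integer linear solvers.

Sections 2 to 5 develop the upper bound and an algorithm that attains it, for the general program $P$. Sections 6 and 7 contain the examples, and Section 8 gives the comparison with Benders decomposition.

## 2. Outer-approximation

For a differentiable convex function $\psi$ and a point $z\in X$, write

$$\psi^z(x)=\psi(z)+\nabla\psi(z)^{\mathrm T}(x-z).$$

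Then $\psi^z\le\psi$ on $X$, and as $t\downarrow0$,

$$\psi(z+t(x-z))=(1-t)\psi(z)+t\,\psi^z(x)+o(t).\tag{2}$$

A finite set $Z\subset X$ defines the master program

$$\min\{c^{\mathrm T}y+\mu:\ f^z(x)\le\mu,\ \ g^z(x)+By\le0\ \ (z\in Z),\ \ x\in X,\ y\in U\}.\tag{$M(Z)$}$$

Since $y$ enters linearly, it only selects right-hand sides. A *condition* is a pair $a=(j,b)$, with

$$\varphi_a=g_j-b,\qquad C_a=\{x\in X:\varphi_a(x)\le0\}.$$

It is *proper* if $C_a\ne X$. A condition that is not proper holds throughout $X$, together with all its linearizations, and can be ignored. Let $A(y)$ be the set of proper conditions among $(j,-(By)_j)$, $j=1,\dots,p$.

A *system* is a subset $\sigma$ of $A(y)$ for some $y\in U$. Put $C_\sigma=X\cap\bigcap_{a\in\sigma}C_a$, and call $\sigma$ *consistent* if $C_\sigma\neq\emptyset$. The following is assumed throughout.

**(S)** *For every consistent system $\sigma$ there is a point of $X$ at which $\varphi_a<0$ for all $a\in\sigma$.*

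For on/off problems with $U=\{0,1\}^m$, this follows from the Slater assumption of [10]. For other sets $U$ it also concerns parts of infeasible subproblems, which [10] does not. It holds after any sufficiently small positive relaxation of all right-hand sides.

Let $q_j$ be the number of distinct proper conditions of row $j$ that occur as $y$ ranges over $U$. A system has at most one condition from each row. Hence the number of systems with at most $d$ elements is at most

$$E_d=\sum_{J\subseteq\{1,\dots,p\},\ |J|\le d}\ \prod_{j\in J}q_j.\tag{3}$$

In an on/off problem $q_j\le1$, so that $E_d\le\Phi_d(m)$. A system with at most $n$ elements will be called *small*.

Let $v(\sigma)$ be the minimum of $f$ on $C_\sigma$, equal to $+\infty$ if $C_\sigma$ is empty, and put $v(y)=v(A(y))$. Let $v_Z(y)$ be the least value of $\mu$ in $M(Z)$ with $y$ fixed, again $+\infty$ in case of infeasibility. Then $v_Z\le v$. A point $z$ *settles* $y$ if $v_{\{z\}}(y)=v(y)$. A master program is *exact* if it gives the value $v(y)$ for every $y\in U$. An exact master program has the same optimal value and optimal assignments as $P$, for every $c$.

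A point $x_\sigma$ is now attached to each system. Write $x\preceq x'$ if $(f(x),\|x\|)$ is lexicographically at most $(f(x'),\|x'\|)$, where the norm is Euclidean, and write $x\prec x'$ for the strict relation. By convexity of $f$ and of the norm, the sets $\{x\in X:x\preceq x'\}$ and $\{x\in X:x\prec x'\}$ are convex.

* If $\sigma$ is consistent, $x_\sigma$ is the unique $\preceq$-minimum of $C_\sigma$, that is, the minimizer of $f$ of least norm.
* If $\sigma$ is inconsistent, $x_\sigma$ is a fixed *least-violation point*. This is a minimizer over $X$ of the $\ell_\nu$ norm of $(\max\{\varphi_a,0\})_{a\in\sigma}$, for any chosen $1\le\nu\le\infty$.

Helly's theorem will be used in its finite form: if finitely many convex sets in $R^d$ have no common point, then some $d+1$ or fewer of them have none. The next two lemmas are known (see [11, 5] and [2, 6], respectively), and short proofs are included.

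**Lemma 1.** (a) *Let $\sigma$ be consistent, and let $z$ minimize a differentiable convex function $\psi$ on $C_\sigma$. If $x\in X$ and $\varphi_a^z(x)\le0$ for all $a\in\sigma$, then $\psi^z(x)\ge\psi(z)$.*

(b) *If $z$ is a least-violation point of an inconsistent system $\sigma$, then no $x\in X$ satisfies $\varphi_a^z(x)\le0$ for all $a\in\sigma$.*

**Proof.** (a) Move $x$ slightly toward the point given by (S), to obtain $x'\in X$ with $\varphi_a^z(x')<0$ for all $a\in\sigma$. By (2), $z+t(x'-z)\in C_\sigma$ for small $t>0$. Thus $\nabla\psi(z)^{\mathrm T}(x'-z)\ge0$, and the claim follows as $x'\to x$.

(b) If such an $x$ existed, then by (2) the norm of the violation at $z+t(x-z)$ would be at most $1-t+o(t)$ times its positive value at $z$. □

**Lemma 2.** *Every consistent system $A$ has a small subsystem $\sigma$ with $x_\sigma=x_A$.*

**Proof.** The sets $C_a$, $a\in A$, and $F=\{x\in X:x\prec x_A\}$ have no common point. By Helly's theorem, some $n+1$ or fewer of them have none. Since $A$ is consistent, $F$ is among these. The others define a small system $\sigma$ such that $C_\sigma$ contains $x_A$ and misses $F$. □

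## 3. Infeasible subproblems

An inconsistent system is *irreducible* if deleting any one condition makes it consistent. By Helly's theorem it then has at most $n+1$ elements. Lemma 1(b) disposes of it at the cost of one new point. The following lemma shows that, when the size is exactly $n+1$, a point belonging to a small consistent system can be used instead.

**Lemma 3.** *Let $I$ be an irreducible inconsistent system with $|I|=n+1$, and put $x^a=x_{I\setminus\{a\}}$ for $a\in I$. Choose $b\in I$ such that $x^a\preceq x^b$ for all $a\in I$, and let $z=x^b$. Then no $x\in X$ satisfies $\varphi_a^z(x)\le0$ for all $a\in I$.*

**Proof.** Let $\sigma=I\setminus\{b\}$. Since $z\in C_\sigma$ and $I$ is inconsistent, $\varphi_b(z)>0$.

Suppose that $x\in X$ satisfies all $n+1$ linearizations. Moving $x$ slightly toward the point given by (S) for $\sigma$ yields $x'\in X$ with

$$\varphi_a^z(x')<0\quad(a\in\sigma),\qquad \varphi_b^z(x')<\varphi_b(z).$$

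Consider the following $n+2$ convex sets:

$$\begin{aligned}
K_a&=\{w\in X:\ z+t(w-z)\in C_a\text{ for all sufficiently small }t>0\},\qquad a\in\sigma,\\
K_b&=\{w\in X:\ \varphi_b^z(w)<\varphi_b(z)\},\\
F&=\{w\in X:\ w\preceq z\}.
\end{aligned}$$

For $a\in\sigma$ one has $C_a\subseteq K_a$, because $C_a$ is convex and contains $z$. Also $C_b\subseteq K_b$, because $\varphi_b^z\le\varphi_b$ and $\varphi_b(z)>0$.

Any $n+1$ of the sets have a common point. If $F$ is omitted, $x'$ is such a point, by (2). If $K_a$ is omitted for some $a\in I$, then $x^a$ is such a point: it satisfies every other condition of $I$, and it lies in $F$ by the choice of $b$.

By Helly's theorem all $n+2$ sets contain a point $w$. Since $z\notin K_b$, one has $w\ne z$. For small $t>0$ the point $z+t(w-z)$ therefore differs from $z$ and lies in $C_\sigma\cap F$. This contradicts the fact that $z$ is the unique $\preceq$-minimum of $C_\sigma$. □

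**Remark 1.** The sets of such a system enclose a bounded hollow, whose closed convex hull is a simplex (Lehel and Tóth [14]). This picture suggested the choice of $z$, although the proof does not use it.

The lemma fails for smaller systems. For the unit disks with centers $(-2,0)$ and $(2,1)$, written as quadratic constraints, and $f=x_2$, the worse solution is $z=(2,0)$. Both linearizations at $z$ admit the origin.

## 4. Master program

The three lemmas combine to give an exact master program indexed by small systems.

**Theorem 1.** *Assume* (S). *Every $y\in U$ is settled by $x_\sigma$ for some small system $\sigma\subseteq A(y)$. Consequently $M(Z)$ is exact for $Z=\{x_\sigma:\sigma\text{ small}\}$, and $|Z|\le E_n$.*

**Proof.** If $A(y)$ is consistent, then $x_{A(y)}$ settles $y$ by Lemma 1(a) with $\psi=f$. By Lemma 2 this point belongs to a small subsystem.

Otherwise let $I\subseteq A(y)$ be irreducible and inconsistent. If $|I|\le n$, then $x_I$ settles $y$ by Lemma 1(b). If $|I|=n+1$, then one of the points $x_{I\setminus\{a\}}$ settles $y$ by Lemma 3. □

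One consequence is a case in which the master program of [10] does not need the correction of [11].

**Corollary 1.** *Consider an on/off problem with $U=\{0,1\}^m$ that satisfies* (S), *and in which every small system is consistent. The master program built only from the least-norm optimal solutions of the feasible subproblems is exact.*

**Proof.** Every small system equals $A(y)$ for a feasible $y$. □

Each point of $Z$ contributes $p+1$ inequalities. The factor $p$ can be avoided by using up to three points for each small system and keeping only some of the rows. The proof is a sweep of the kind used by Wegner [16]. A related replacement of convex sets by polytopes, which keeps an intersection empty, appears in [1].

**Theorem 2.** *Assume* (S). *There is an exact master program that consists of $x\in X$, $y\in U$, and at most $(3n+1)E_n$ linearizations of individual functions $f,g_1,\dots,g_p$.*

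**Proof.** For every small system $\sigma$, linearize $f$ and the rows of $\sigma$ at $x_\sigma$. If $\sigma$ is consistent, also linearize its rows at a minimizer and at a maximizer of the coordinate $x_1$ on $C_\sigma$. This gives the stated count. Lemmas 1(a) and 2 give the correct value for every $y$ with $A(y)$ consistent.

Let $A(y)$ be inconsistent, and suppose that $(\bar x,y)$ satisfies all the rows. Apply Helly's theorem within the hyperplane $x_1=\bar x_1$, which has dimension $n-1$. It gives a small system $\sigma\subseteq A(y)$ such that $C_\sigma$ misses this hyperplane.

By Lemma 1(b), $\sigma$ is consistent. Hence the convex set $C_\sigma$ lies strictly on one side of the hyperplane. Lemma 1(a), with $\psi=x_1$ or $\psi=-x_1$, places $\bar x$ strictly on the same side, which is a contradiction. □

## 5. Algorithm

The points of Theorem 1 can be generated as they are needed.

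*Step 1.* Set $Z=\emptyset$ and select any $y\in U$.

*Step 2.* Add one point to $Z$, as follows.

(a) If $A(y)$ is consistent, add $x_{A(y)}$.

(b) Otherwise find an irreducible inconsistent $I\subseteq A(y)$. If $|I|\le n$, add $x_I$. If $|I|=n+1$, add a $\preceq$-largest of the points $x_{I\setminus\{a\}}$, $a\in I$.

*Step 3.* Solve $M(Z)$.

(a) If it is infeasible, stop: $P$ is infeasible.

(b) Otherwise let $y$ be an optimal assignment, and compute $v(y)$. If $v(y)=v_Z(y)$, stop: $(x_{A(y)},y)$ is optimal. If not, return to Step 2.

The system $I$ can be found with at most $p$ feasibility tests, by deleting conditions one at a time [7]. Step 2(b) then solves at most $n+1$ convex programs. No integer cuts are required.

**Theorem 3.** *Assume* (S). *The algorithm solves $P$ with at most $E_n$ linearization points and at most $E_n$ master programs. For an on/off problem both numbers are at most $\Phi_n(m)$.*

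**Proof.** Both stopping rules are valid because $M(Z)$ is a relaxation of $P$. By the proof of Theorem 1, the point added in Step 2 settles $y$ and equals $x_\sigma$ for a small system $\sigma$. On a return from Step 3 one has $v_Z(y)<v(y)$, so no point already in $Z$ settles $y$. Each added point is therefore new, and each is followed by one master program. □

## 6. Optimality of the bound

The number $E_n$ cannot be reduced for any values of the parameters, even if the points are chosen with full knowledge of the problem. The example uses thin slabs around the hyperplanes of the classical cyclic arrangement. The objective is constructed so that the cost of every small system is additive over its conditions, and can therefore be cancelled by the linear term $c^{\mathrm T}y$.

**Theorem 4.** *Let $n,p,q_1,\dots,q_p$ be positive integers. There is a program $P$ with these parameters that satisfies* (S), *has binary $y$, a smooth strongly convex $f$ and convex quadratic $g_j$, and has the following property. Its optimal value is $0$, and for some $\varepsilon>0$ every master program $M(Z)$ with $|Z|<E_n$ has value at most $-\varepsilon$. If all $q_j=1$, it is an on/off problem with $m=p$ and $U=\{0,1\}^m$.*

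**Proof.** *The arrangement.* Identify $x=(x_0,\dots,x_{n-1})$ with the polynomial

$$\pi_x(t)=t^n+\sum_{k<n}x_kt^k.$$

Below, $J$ and $K$ denote subsets of $\{1,\dots,p\}$ with at most $n$ elements. Let $\xi_J$ be the point corresponding to

$$\pi_J(t)=t^{\,n-|J|}\prod_{j\in J}(t-j),$$

and let $X$ be a box with all the points $\xi_J$ in its interior. Put $s_{Jj}=(-1)^{|\{k\in J:\,k>j\}|}$. For $j\in\{1,\dots,p\}\setminus J$, the number $\pi_J(j)$ is nonzero and has sign $s_{Jj}$.

The $n$ affine functions

$$\pi_x(j)\quad(j\in J),\qquad x_k\quad(0\le k<n-|J|)\tag{4}$$

form a coordinate system with origin $\xi_J$. Indeed, they vanish at $\xi_J$, and a polynomial of degree less than $n$ with a zero of order $n-|J|$ at $0$ and $|J|$ further zeros is identically zero.

*The objective.* For a parameter $R>0$ define the affine functions

$$\lambda_J(x)=\sum_{j\in J}\bigl(R^{2j}-R^{2j+1}s_{Jj}\,\pi_x(j)\bigr).$$

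For $J\ne K$,

$$\lambda_K(\xi_K)-\lambda_J(\xi_K)=\sum_{j\in K\setminus J}R^{2j}+\sum_{j\in J\setminus K}\bigl(R^{2j+1}s_{Jj}\,\pi_K(j)-R^{2j}\bigr).\tag{5}$$

Regard (5) as a polynomial in $R$, and let $d$ be the largest element of the symmetric difference of $J$ and $K$. If $d\in K$, the leading term is $R^{2d}$. If $d\in J$, it is $s_{Jd}\pi_K(d)R^{2d+1}$. This coefficient is positive, since $J$ and $K$ agree above $d$ and so $s_{Jd}=s_{Kd}$. Fix $R$ so large that all the differences (5) are positive.

Let $Q_J$ be the sum of the squares of the coordinates (4), and put $F_J=\lambda_J+\delta Q_J$. For small $\delta>0$ it remains true that $F_K(\xi_K)>F_J(\xi_K)$ whenever $J\ne K$. Fix such a $\delta$, and choose $\kappa>0$ such that every $F_J-\kappa\|x\|^2$ is convex. Define

$$f(x)=\mathbb E\,\max_J\bigl(F_J(x)+\zeta_J\bigr),$$

where the $\zeta_J$ are independent and have a smooth even density supported in $[-\theta,\theta]$.

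This function is smooth, being a mollified maximum composed with polynomials. The function $f-\kappa\|x\|^2$ is an average of maxima of convex functions, and so is convex. Moreover $f=F_J$ wherever $F_J$ exceeds all the other pieces by more than $2\theta$. Hence, for small $\theta$, the points $\xi_J$ have disjoint open neighborhoods $N_J\subset X$ with $f=F_J$ on $N_J$.

*The constraints.* Introduce binary variables $y_{ji}$, $1\le i\le q_j$, and let $U$ be given by $\sum_iy_{ji}\le1$ for every $j$. With $H_0=2\max_{j}\max_{x\in X}\pi_x(j)^2$ and a parameter $\eta>0$, row $j$ is

$$\pi_x(j)^2\le\sum_i(i\eta)^2y_{ji}+H_0\Bigl(1-\sum_iy_{ji}\Bigr).\tag{6}$$

The cost of $y_{ji}$ is $-r_{ji}$, where

$$r_{ji}=R^{2j}-R^{2j+1}i\eta+\delta(i\eta)^2.$$

The following statements hold for all sufficiently small $\eta$.

(i) Each $r_{ji}$ is positive, and row $j$ has exactly $q_j$ proper conditions, namely $|\pi_x(j)|\le i\eta$.

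(ii) Every system with more than $n$ elements is inconsistent. This follows from compactness of $X$, since no $\pi_x$ has $n+1$ zeros.

(iii) Let $\sigma$ be a small system, with rows $J$ and levels $i_j$. It is satisfied strictly at $\xi_J$, so (S) holds. In the coordinates (4), both $F_J$ and the conditions of $\sigma$ are separable. The minimum of $F_J$ under these conditions is attained where

$$\pi_x(j)=s_{Jj}\,i_j\eta\quad(j\in J),\qquad x_k=0\quad(k<n-|J|).$$

This point lies in $N_J$. It is thus a local minimizer of $f$ on $C_\sigma$, and by strong convexity it is $x_\sigma$. Therefore

$$v(\sigma)=\sum_{j\in J}r_{ji_j}.\tag{7}$$

*The bound.* By (ii) and (7), there are exactly $E_n$ feasible assignments, and each has total cost $0$. Their solutions $x_\sigma$ are distinct. Choose $\rho>0$ such that the open balls of radius $\rho$ about them are disjoint.

If $|Z|<E_n$, one of these balls contains no point of $Z$. Its center $x_\sigma$ satisfies

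$$f^z(x_\sigma)\le f(x_\sigma)-\kappa\|x_\sigma-z\|^2\le v(\sigma)-\kappa\rho^2\qquad(z\in Z).$$

Together with its assignment, $x_\sigma$ satisfies (6), and hence all linearizations of (6). The value of $M(Z)$ is thus at most $-\varepsilon$, where $\varepsilon=\kappa\rho^2$. □

**Remark 2.** The ties in this example are not essential. Adding $\varepsilon/(2n)$ to the cost of each binary variable makes $y=0$ the unique optimum and leaves a gap of at least $\varepsilon/2$.

Integer cuts that remove one assignment each do not reduce the total count. The same argument shows that the number of points and the number of such cuts must add up to at least $E_n$. Finally, only linearizations of $f$ were counted, so Theorem 2 is optimal within the factor $3n+1$.

## 7. Example problems

### Product positioning

The objective in Theorem 4 is specially constructed. The order $m^n$, however, is already needed in the product positioning model of [10], with spherical acceptance regions.

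**Proposition 1.** *For $m=nN$ there is an on/off problem satisfying* (S), *with $U=\{0,1\}^m$, $f(x)=\|x\|^2$ and ball constraints, for which $M(Z)$ attains the optimal value only if $|Z|\ge(N+1)^n$.*

**Proof.** Let $X=[0,N+1]^n$. For $1\le j\le n$ and $1\le i\le N$, consumer $(j,i)$ has cost coefficient $-(2i-1)$ and accepts the ball

$$\|x-ie_j\|^2\le2R(x_j-i).$$

This ball lies in the half-space $x_j\ge i$. The revenue at $x$ is therefore at most $\sum_j\lfloor x_j\rfloor^2$, and the optimal value is $0$.

For $k\in\{0,\dots,N\}^n$ put $w^k=k+\eta\mathbf 1$, with $\eta\in(0,1)$ so small that $\|w^k\|^2-\|k\|^2\le1/8$ for all $k$. For large $R$, the point $w^k$ is interior to every ball $(j,i)$ with $i\le k_j$. These consumers yield the revenue $\|k\|^2$. The choice $k=N\mathbf 1$ verifies (S).

If $|Z|<(N+1)^n$, some $w^k$ is at distance at least $1/2$ from every point of $Z$. The value of $M(Z)$ is then at most $1/8-1/4<0$. □

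### Points of least violation

By the *original algorithm* is meant that of [10, Section 6], where the point used for an infeasible subproblem is a least-violation point of $A(y)$. It linearizes all functions at each point, removes each infeasible assignment by an integer cut, and stops when the master program has no solution better than the incumbent. The next theorem shows that it can lose a full power of $m$.

As in the worst-case example of [11], the cuts in the construction remove only one assignment at a time. The additional difficulty is to prevent the linearizations of rows that are switched off from helping later. This is done by repeating one grid of constraints at $N$ distant sites along a parabola.

**Theorem 5.** (a) *Under* (S), *the original algorithm takes at most $E_{n+1}+1$ iterations.*

(b) *Let $n\ge2$, $N\ge3$ and $m=(n+1)N$. There is an on/off problem with analytic functions that satisfies* (S), *on which the original algorithm takes at least $(N-2)N^n$ iterations. This holds for every starting assignment, every $\ell_\nu$ measure of violation and every rule for breaking ties.*

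**Proof.** (a) Consider an iteration with assignment $y$ and point $z$. By Lemma 1, the inequalities $\varphi_a^z(x)\le0$, $a\in A(y)$, and $f^z(x)<v(y)$ have no common solution in $X$. By Helly's theorem this remains true for a subsystem $\sigma$ with at most $n+1$ elements. In particular $v(\sigma)=v(y)$. Label the iteration with $\sigma$.

If a later assignment $y'$ receives the same label, then $\sigma\subseteq A(y')$ and $v(y')=v(y)$, so $z$ settles $y'$. Since the master program selected $y'$, this assignment is feasible and its cost does not exceed the current lower bound. The run ends with that iteration. Hence a label is repeated at most once in the whole run.

(b) *Construction.* Put

$$w_j=2N^{j-1}\ \ (1\le j\le n),\qquad W=\sum_jw_j,\qquad \Gamma=(N+1)W,\qquad \eta=\frac1{2W},\qquad \Lambda=\frac{\Gamma}{\eta}.$$

The numbers $w^{\mathrm T}i$, for $i\in\{1,\dots,N\}^n$, are distinct positive even integers.

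For each site $k=1,\dots,N$ define affine coordinates $u^k(x)$ on $R^n$ by

$$u_n^k=x_n-2kLx_1+k^2L^2,\qquad u_1^k=u_n^k+x_1-kL,\qquad u_j^k=u_n^k+x_j\quad(1<j<n).$$

If $\|u^k(x)\|_\infty\le\Gamma$, then $|x_1-kL|\le2\Gamma$, and $|x_j|\le2\Gamma$ for $1<j<n$. Also

$$u_n^l=u_n^k+(l-k)^2L^2-2(l-k)L(x_1-kL).$$

Hence $L$ can be fixed so large that

$$\|u^k(x)\|_\infty\le\Gamma\quad\Longrightarrow\quad u_j^l(x)\ge\Gamma\ \text{ for all }j\text{ and all }l\ne k.\tag{8}$$

Let $X$ be a box containing the $N$ sets $\{\|u^k\|_\infty\le\Gamma\}$, and put $\gamma_k=w^{\mathrm T}u^k$. The $m$ constraint functions are

$$\varphi_{jh}(x)=\sum_{k=1}^Ne^{\Lambda(h-u_j^k(x))}-1\quad(1\le j\le n,\ 1\le h\le N),$$

$$\varphi_{0k}(x)=e^{\gamma_k(x)}-1\quad(1\le k\le N),$$

and $H$ exceeds all of them on $X$. Let $U$ be given by $\sum_hy_{jh}=\sum_ky_{0k}\le1$ for $j=1,\dots,n$. Apart from $y=0$, an assignment is a pair $(i,k)$ that switches on $\varphi_{1i_1},\dots,\varphi_{ni_n}$ and $\varphi_{0k}$.

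The cost of $y_{jh}$ is $-w_jh$ for $j\geq1$, and that of $y_{0k}$ is zero. Thus $(i,k)$ costs $-w^{\mathrm T}i$. Let $x^\circ$ be the point with $u^1(x^\circ)=0$, and put $f(x)=\theta\|x-x^\circ\|^2$. Here $\theta>0$ is so small that $|f^z(x)|\le1/2$ for all $x,z\in X$.

*The subproblems.* Every $(i,k)$ is infeasible, because its first $n$ constraints give $u^k\ge i$ and so $\gamma_k>0$. The only feasible assignment is $y=0$, with solution $x^\circ$ and value $0$.

Let $x^{ik}$ be the point with $u^k=i+\eta\mathbf 1$. By (8),

$$\varphi_{ji_j}(x^{ik})\le Ne^{-\Gamma}-1<0\quad(1\le j\le n),\qquad \gamma_k(x^{ik})=w^{\mathrm T}i+\tfrac12.\tag{9}$$

Thus the system of $(i,k)$ without $\varphi_{0k}$ is strictly feasible. If $\varphi_{ji_j}$ is omitted instead, a strictly feasible point is given by $u_j^k=-\Gamma$ and $u^k_{j'}=N+1$ for $j'\ne j$. This proves (S).

*The points of least violation.* Let $z$ be such a point for $(i,k)$. At $x^{ik}$ a single constraint is violated, by at most $e^\Gamma-1$. Every violation at $z$ is therefore at most $e^\Gamma-1$. This gives

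$$u^k(z)\ge i-\eta\mathbf 1>0,\qquad\gamma_k(z)\le\Gamma.$$

It follows that $\|u^k(z)\|_\infty\le\Gamma$, and by (8),

$$\gamma_k(z)\ge w^{\mathrm T}i-\tfrac12,\qquad\gamma_l(z)\ge\Gamma\quad(l\ne k).\tag{10}$$

*The cuts.* Consider an assignment $(i',l)$ together with the point $x^{i'l}$. By (9), this pair satisfies every row other than that of $\varphi_{0l}$, and hence all linearizations of those rows. The remaining linearization at $z$ is

$$e^{\gamma_l(z)}\bigl(1+\gamma_l(x)-\gamma_l(z)\bigr)\le1,$$

which holds whenever $\gamma_l(x)\le\gamma_l(z)-1$. By (9) and (10), the pair survives if $l\ne k$. It also survives if $l=k$ and $w^{\mathrm T}i'<w^{\mathrm T}i$. By (8), it survives the linearizations at $x^\circ$ if $l\ne1$.

*The run.* Fix a site $l$ other than site 1 and the site of the starting assignment, if there is one. The claim is that assignments at site $l$ are visited in decreasing order of $w^{\mathrm T}i$, with none skipped.

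If this has held so far, then every unvisited $(i,l)$ is feasible in the master program. Its value there is within $1/2$ of $-w^{\mathrm T}i$, and so is below the incumbent value, which is $0$ or $+\infty$. The algorithm cannot stop while such an assignment remains. Since the costs at site $l$ differ by at least 2, the next assignment selected there is the unvisited one with the largest $w^{\mathrm T}i$. This proves the claim.

All $N^n$ assignments are therefore visited at each of at least $N-2$ sites. □

For other values of $m$, add switches that are fixed at zero. For fixed $n\ge2$, the worst case of the original algorithm on on/off problems is thus $\Theta(m^{n+1})$. The algorithm of Section 5 needs only $O(m^n)$ master programs on the same problems.

## 8. Theoretical comparison with generalized Benders decomposition

A Benders master program [12] minimizes $c^{\mathrm T}y+\mu$ over $y\in U$, subject to finitely many cuts

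$$u_0\mu\ge\min_{x\in X}\bigl[u_0f(x)+u^{\mathrm T}g(x)\bigr]+u^{\mathrm T}By,\qquad u\ge0.\tag{11}$$

Here $u_0=1$ for an optimality cut and $u_0=0$ for a feasibility cut. Theorem A of [10] shows that the linearizations from a feasible subproblem give a bound at least as strong as its Benders cut. For on/off problems, the worst-case counts of the two methods differ by exactly one dimension.

**Theorem 6.** (a) *Under* (S), *there is an exact Benders master program with at most $E_{n+1}$ cuts.*

(b) *For the on/off problem of Theorem 4, every Benders master program that attains the optimal value has at least $\Phi_{n+1}(m)$ cuts, whatever multipliers are used.*

**Proof.** (a) For each small consistent system $\sigma$, take the optimality cut given by its Lagrange multipliers, which exist by (S). This cut yields $\mu\ge v(\sigma)$ whenever $\sigma\subseteq A(y)$.

For each inconsistent system with at most $n+1$ elements, the minimax theorem gives a nonnegative combination of its functions $\varphi_a$ with a positive minimum on $X$. Take the corresponding feasibility cut. Exactness follows from Lemma 2 and Helly's theorem.

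(b) With all $q_j=1$, the rows (6) have the form (1), with $\varphi_j(x)=\pi_x(j)^2-\eta^2$ and $H=H_0-\eta^2$. Note that $\varphi_j\le H/2$ on $X$.

Identify an assignment with the set $A$ of rows that it switches on, and let $\bar A$ be the complement of $A$. Put $r(A)=\sum_{j\in A}r_{j1}$, $r_0=\min_jr_{j1}>0$ and $u(A)=\sum_{j\in A}u_j$. At the assignment $A$, the cut (11) reads

$$u_0\mu\ge D-Hu(\bar A),\qquad\text{where}\quad D=\min_{x\in X}\Bigl[u_0f(x)+\sum_ju_j\varphi_j(x)\Bigr].$$

Suppose that the master program has value greater than $-r_0/2$. Then for every $A$ some cut satisfies

$$D>Hu(\bar A)+u_0\bigl(r(A)-r_0/2\bigr).\tag{12}$$

It suffices to show that no cut satisfies (12) for two different sets $A,A'$ with at most $n+1$ elements each.

Suppose that one does, and let $\sigma=A\cap A'$. Then $|\sigma|\le n$. Evaluating at $x_\sigma$ and using (7) gives

$$2D\le2u_0r(\sigma)+Hu(\bar\sigma).$$

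On the other hand, $u(\bar A)+u(\bar A')\ge u(\bar\sigma)$ and $r(A)+r(A')\ge2r(\sigma)+r_0$. Adding (12) for $A$ and $A'$ therefore gives

$$2D>2u_0r(\sigma)+Hu(\bar\sigma),$$

which is a contradiction. □

The outer-approximation master program is usually regarded as the larger of the two. For on/off problems with fixed $n$, Theorems 2 and 6 reverse this in the worst case. An exact outer-approximation master program with $O(m^n)$ linearized rows always exists, whereas every Benders master program that closes the gap may need $\Omega(m^{n+1})$ cuts.

## 9. Conclusions

Under the Slater condition (S), the worst-case number of linearization points needed for program $P$ has been determined exactly. It is the number $E_n$ in (3), which becomes $\Phi_n(m)$ for on/off problems. The bound is attained by linearizing, for each irreducible infeasible system of size $n+1$, at the worst solution of its maximal consistent subsystems. For fixed $n\ge2$, both the usual least-violation rule and the best choice of Benders cuts can lose a factor of order $m$.

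The example of Theorem 5 uses side constraints on $y$ and sums of exponentials whose length grows with $m$. For the ellipsoids of the product positioning model, the results above place the worst case of the original algorithm between the orders $m^n$ and $m^{n+1}$. Its exact order in that case remains open.
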